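# Neuroevolution Trains a Threshold Neuron in Polynomial Time on Arbitrary Inputs for Most Teachers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Runtime analyses of neuroevolution have so far treated the evolution of weights on particular benchmarks in two dimensions, mostly with an infinite training set. On a finite training set, the accuracy is piecewise constant, and improving mutations can be superpolynomially unlikely in the dimension. We show that the elitist (1+1) neuroevolution algorithm with harmonic mutation overcomes this obstacle for a single threshold neuron and noise-free labels.

Firstly, fix any $n$ inputs in any dimension $D$. For all but a $\delta$-fraction of the teacher neurons that could label them, the algorithm reaches perfect accuracy with probability $1-\delta$ in time polynomial in $n$, $D$, $1/\delta$ and $\log r$. Here the resolution $r$ must have a sufficiently large, polynomial number of bits. Secondly, we consider online fitness evaluation, where each iteration adds one uniform point of the sphere, and mutation rotates the weight vector. The expected error at time $t$ is $O(D/t)$, which is optimal among all learning algorithms, provided that $t\ge (D\log r)^c$ and $\log r\ge cD^4\log^2 t$ for a large constant $c$. Both results rest on a geometric lemma: in every hyperplane arrangement, for most points, all cells not containing the point have a large facet facing it.

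## CCS CONCEPTS

• **Theory of Computation** → Theory of randomized search heuristics.

## KEYWORDS

Neuroevolution, Runtime analysis, Plateaus, Dynamic fitness

## 1 INTRODUCTION

Neuroevolution (NE) trains artificial neural networks (ANNs) by mutation and selection. Part of its appeal is that it needs no gradient and can work directly with the quantity of interest, such as the number of correctly classified examples. A basic question is whether this number carries enough information for efficient training.

Fischer, Larsen and Witt [10] began the runtime analysis of NE. They introduced the (1+1) Neuroevolution Algorithm ((1+1) NA) and showed that harmonic mutation [6, 7] solves benchmarks on the unit circle in time polylogarithmic in the resolution $r$. Their fitness corresponds to an infinite training set. Fischer, Warwicker and Witt [11] then proposed an online fitness, based on a finite sample that grows by one point per iteration. For the benchmark Half in two dimensions, they proved that error $O(1/\log r)$ is reached in time $O(\log^2 r)$. They identified the plateaus between sample points as the obstacle to better bounds. Later theory has addressed architecture search [17] and hybrids in which plasticity rules adapt the weights [13].

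Related results in learning theory avoid these plateaus. Kanade et al. [12] evolve halfspaces under spherically symmetric distributions, using accurate estimates of the true accuracy. Zhang et al. [19] minimise a smoothed zero-one loss by Langevin dynamics, even under label noise, using a sample large enough to make the empirical loss uniformly close to the true loss. For arbitrary distributions and worst-case targets, Feldman [9] showed that accuracy does not suffice in Valiant's model of evolvability. His positive results use a non-linear loss and a margin.

In this work, we analyse the walk on the plateaus itself. We consider one threshold neuron in dimension $D$, with labels given without noise by a *teacher* neuron.

Our first contribution (Theorem 3.6) needs no benchmark and no input distribution. **For every set of $n$ inputs and most teachers, the (1+1) NA reaches perfect accuracy in polynomial time**, provided that $\log r$ is a sufficiently large polynomial. This holds for the component-wise mutation of [10, 11], applied to the weights, and for a rotational version of it. The perceptron rule also solves such instances, but it inspects the examples. The (1+1) NA only learns whether the offspring is at least as accurate as its parent. We also show that neutral moves and the exceptional set of teachers cannot be dispensed with.

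Our second contribution (Theorem 4.2) concerns the online model of [11] on Half. **In every dimension, the rotational (1+1) NA attains the optimal expected error $O(D/t)$.** This holds after a start-up phase polynomial in $D$ and $\log r$, as long as $\log r\ge cD^4\log^2t$. The polynomials in both results have large degrees, which we have not tried to reduce.

The main new ingredient is Lemma 3.1, which shows that for most teachers every suboptimal cell of the search space has a large exit. To turn exits into runtime bounds, we use the conductance method for walks in convex bodies [15, 16]. Conductance was used for hitting times in [19], and walks on several scales were studied in [18]. Random walks can also solve convex programs given a separation oracle [2]. Chandrasekaran et al. [5] sample the points that violate few linear constraints, at a cost polynomial in the inverse relative volume of the kernel of this star-shaped set. In our setting that relative volume can be exponentially small.

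Section 2 defines the model. Section 3 treats arbitrary finite training sets, and Section 4 treats online fitness. We finish with open problems.

## 2 PRELIMINARIES

Throughout, $D\ge2$, $r\ge 3$, and $|\cdot|$ is the Euclidean norm. All constants, including those in $O$-notation, are absolute.

### 2.1 ANN Topology

A neuron with weight vector $x\in\mathbb R^D$ outputs 1 on input $s$ if $\langle x,s\rangle\ge0$, and 0 otherwise. Without loss of generality, inputs are unit vectors. A bias is obtained by appending a constant coordinate to the inputs. Since Section 3 allows arbitrary inputs, it also covers the output neuron of any ANN with fixed hidden layers.

### 2.2 Algorithms

The (1+1) NA is specified in [10, 11] for two inputs. We study two extensions to $D$ inputs, both instances of Algorithm 1.

> **Algorithm 1** (1+1) NA on a search space $X$
>
> Choose $x_0\in X$ uniformly at random.
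> For $t=1,2,\dots$: mutate $x_{t-1}$ to obtain $y$. If $y$ is at least as fit as $x_{t-1}$, set $x_t=y$; otherwise set $x_t=x_{t-1}$.

**Grid NA.** Divide the cube $\Omega=[-D^{-1/2},D^{-1/2}]^D$ into $r^D$ equal cubes, and let $X\cong\{0,\dots,r-1\}^D$ be the set of their centres. Each component is mutated independently with probability $1/D$, by adding $\pm\ell$ modulo $r$. The sign is uniform, and $\ell\in\{1,\dots,r\}$ has probability $1/(\ell H_r)$, where $H_r$ is the $r$th harmonic number. This is the operator of [10, 11], acting on Cartesian weights.

**Rotation NA.** Let $\Omega$ be the unit ball and $X$ the unit sphere. The offspring of $x$ is $x\cos\psi+v\sin\psi$. Here $v$ is a uniform unit vector orthogonal to $x$, and $\psi$ has density $1/(\psi\ln r)$ on $[\pi/r,\pi]$. For $D=2$, this is the (1+1) NA without bias, with a continuous harmonic step.

In both cases, $\mu$ and $\nu$ denote the uniform probability measures on $X$ and $\Omega$. Subsets of $\mathbb R^D$ are measured through their intersections with $X$ or $\Omega$. The map $\mathrm{pr}\colon\Omega\to X$ rounds to the grid or normalises, respectively. It carries $\nu$ to $\mu$, and rounding moves a point by at most $1/r$.

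We write $Q(x,\cdot)$ for the distribution of the offspring of $x$, and $Q(A,B)=\int_AQ(x,B)\,d\mu(x)$. Both operators are symmetric, that is, $Q(A,B)=Q(B,A)$.

### 2.3 Problems and Fitness Functions

A teacher $w^*$ labels inputs $s_1,\dots,s_n$. Let $L(x)$ be the number of inputs on which $x$ and $w^*$ disagree. The *static* fitness is $1-L(x)/n$. Sets of teachers are measured by the uniform distribution on the cube for the grid NA, and on the sphere for the rotation NA.

In the *online* version of Half [11], the teacher is a fixed unit vector. Iteration $t$ first draws a uniform point $s_t$ of the sphere. It then compares parent and offspring by their numbers $L_t$ of errors on $s_1,\dots,s_t$. The true error of $x$ is $\mathrm{err}(x)=\angle(x,w^*)/\pi$.

In either setting, an iteration is an *improvement* if the offspring wins the comparison strictly.

### 2.4 Tools

For every unit vector $s$ and every $a\ge0$,
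$$\nu\{u:|\langle u,s\rangle|\le a\}\le Da. \tag{1}$$
For the cube, condition on all coordinates except one in which $s$ has absolute value at least $D^{-1/2}$. For the ball, compare its volume with that of the double cone over a central section. Normalising $u$ only increases $|\langle u,s\rangle|$, so (1) also holds on the sphere.

Let $u,v$ be interior points of a convex body, and let the chord through them have endpoints $y,z$, in the order $y,u,v,z$. Their cross-ratio distance is
$$d(u,v)=\frac{|u-v|\,|y-z|}{|y-u|\,|v-z|}.$$

**Lemma 2.1** (Lovász and Vempala [16]). *Let $S_1,S_2,S_3$ be a measurable partition of a convex body with uniform distribution $U$. Let $h\ge0$ satisfy $h(x)\le\frac13\min\{1,d(u,v)\}$ whenever $u\in S_1$, $v\in S_2$ and $x$ lies on the chord through $u$ and $v$. Then $U(S_3)\ge \mathrm E_U[h]\,U(S_1)U(S_2)$.*

We also use the Chernoff bound $\Pr[B\ge b]\le2^{-b}$ for a binomial variable $B$ and $b\ge6\,\mathrm E[B]$.

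## 3 ANALYSIS ON ARBITRARY FINITE TRAINING SETS

We fix the inputs $s_1,\dots,s_n$. A *cell* is a maximal set of weight vectors in $\mathbb R^D$ that have the same outputs on all inputs. Cells are convex cones and do not depend on the teacher. By Sauer's lemma, there are at most $(n+1)^D$ of them.

The lemmas below have parameters $F\ge1$, $0<R\le1$ and $0<\delta\le1$. The static result needs only $F=n$ and $R=1$. Smaller values are used in Section 4.

### 3.1 Exits of Cells

Let $C$ be a cell of positive volume. Its closure is $\overline C=\{u:\langle b_i,u\rangle\ge0\text{ for all }i\}$ for suitable $b_i\in\{s_i,-s_i\}$. Define
$$a_i(C)=\frac{\mathrm{vol}_{D-1}(\overline C\cap\Omega\cap s_i^\perp)}{\mathrm{vol}_D(C\cap\Omega)},$$
and call $i$ a *wall* of $C$ if $a_i(C)>0$.

**Lemma 3.1.** *All teachers $w^*$ outside a set of measure $2\delta$ have the following property. Let $C\not\ni w^*$ be any cell of positive volume with at most $F$ walls and with $\langle b_i,w^*\rangle\ge-R$ for all $i$. Then some wall $i$ satisfies*
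$$\langle b_i,w^*\rangle<0\quad\text{and}\quad a_i(C)\ge\frac{\delta}{FR}.$$

*Proof.* Fix a cell $C$ of positive volume with at most $F$ walls. Let $I=\{i:a_i(C)<\delta/(FR)\}$, so that $\sum_{i\in I}a_i(C)\le\delta/R$. We push the constraints in $I$ outwards. For $\lambda\ge0$, let
$$C_\lambda=\{u\in\Omega:\langle b_i,u\rangle\ge-\lambda\text{ for }i\in I,\ \langle b_i,u\rangle\ge0\text{ for }i\notin I\}.$$
The set of pairs $(u,\lambda)$ with $u\in C_\lambda$ is convex. Hence $\ln\nu(C_\lambda)$ is concave in $\lambda$ by the Brunn–Minkowski inequality.

A point of $C_\lambda\setminus C_0$ satisfies $-\lambda\le\langle b_i,u\rangle<0$ for some $i\in I$. Its projection onto $s_i^\perp$ is within distance $\lambda$ of $\Omega$ and violates no constraint of $\overline C$ by more than $2\lambda$. As $\lambda\downarrow0$, the compact subset of $s_i^\perp$ defined by these two conditions decreases to $\overline C\cap\Omega\cap s_i^\perp$. So the right derivative of $\ln\nu(C_\lambda)$ at 0 is at most $\sum_{i\in I}a_i(C)\le\delta/R$. Concavity gives
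$$\nu(C_R\setminus C)\le(e^\delta-1)\,\nu(C)\le2\delta\,\nu(C).$$

A teacher for which the property fails at $C$ lies in $C_R\setminus C$. So do its multiples by factors in $(0,1]$, which covers the case of teachers on the sphere. Summing over the cells proves the lemma, since $\sum_C\nu(C)=1$. □

Thus the union bound over exponentially many cells costs nothing, because each cell is charged in proportion to its volume.

Put $\gamma=\delta/(nD)$. We call a teacher *typical* if it has the property in Lemma 3.1 and $|\langle s_i,w^*\rangle|\ge\gamma$ for all $i$. By (1), the typical teachers have measure at least $1-3\delta$.

### 3.2 Leaving a Plateau

For a convex cone $K$ of positive volume, let $m(u)$ be the distance from $u$ to the complement of $K\cap\Omega$. This function is concave on $K\cap\Omega$. Put
$$m_0=60D/r,\qquad \kappa=1/(12D).$$

The next lemma says that if mutation rarely crosses a partition of $K$, then the two parts are separated, apart from a small set. It exploits the fact that harmonic mutation works on all scales at once.

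**Lemma 3.2.** *Let $K$ be a convex cone of positive volume, with $K\ne\mathbb R^D$ in the case of the rotation NA. For every measurable $A\subseteq X\cap K$ there is a set $Z_0\subseteq X$ with*
$$\mu(Z_0)=O(D\ln r)\cdot Q(A,K\setminus A)$$
*and the following property. Let $u,v\in K\cap\Omega$ with $m(u)\ge m_0$. Suppose that neither $\mathrm{pr}(u)$ nor $\mathrm{pr}(v)$ is in $Z_0$, and that exactly one of them is in $A$. Then $|u-v|\ge\kappa m(u)$. For the rotation NA, $|u-\lambda v|\ge\kappa m(u)$ holds for all $\lambda>0$.*

*Proof.* Colour the points of $X\cap K$ according to membership in $A$. We write $x=\mathrm{pr}(u)$, $y=\mathrm{pr}(v)$ and $m=m(u)$.

*Grid NA.* The $k$-box of a grid point $z$ consists of the points $z+\xi$, where $\xi\in\{-k,\dots,k\}^D$ is measured in grid steps. It lies in $K\cap\Omega$ if $m(z)>2k/r$. Put $z$ into $Z_0$ if, for some $k\in\{1,2,4,\dots\}$ with $m(z)>2k/r$, at least a quarter of its $k$-box has the other colour.

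Let $N(j,\ell)$ be the measure of the grid points of $K$ from which $\ell$ steps in coordinate $j$, without wrap-around, lead to a point of $K$ of the other colour. We pass from $z$ to $z+\xi$ one coordinate at a time, which keeps us inside the box. For fixed $\xi$ and $j$, the $j$th intermediate point determines $z$. Markov's inequality therefore yields
$$\mu(Z_0)\le4\sum_{k=1,2,4,\dots}\ \sum_{j=1}^D\ \sum_{0<|\ell|\le k}\frac{N(j,\ell)}{2k+1}\le4\sum_{j}\sum_{\ell\neq 0}\frac{N(j,\ell)}{|\ell|}.$$
The move $(j,\ell)$ has probability at least $1/(2eD|\ell|H_r)$. By symmetry of $Q$, we get $\mu(Z_0)\le16eDH_r\,Q(A,K\setminus A)$.

Suppose that $|u-v|<\kappa m$. Since $\kappa m\ge5/r$, we have $|x-y|\le2\kappa m$ and $m(x),m(y)>m/2$. Choose a power of two $k$ with $rm/8<k\le rm/4$. Measured in grid steps, $x-y$ has $\ell_1$-norm at most $\kappa mrD$. So the uniform distributions on the two $k$-boxes have total variation distance at most $\kappa mrD/(2k+1)\le1/3$. However, $A$ has probability above $3/4$ under one and below $1/4$ under the other, a contradiction.

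*Rotation NA.* Let $Z_0$ consist of the points of $X\cap K$ whose offspring is a point of $K$ of the other colour with probability at least $1/(8D\ln r)$. Markov's inequality gives $\mu(Z_0)\le16D\ln r\cdot Q(A,K\setminus A)$.

Since $K\neq\mathbb R^D$, we have $m\le|u|$. Put $\theta=m/(2|u|)\in[30D/r,1/2]$. The open cap of angular radius $2\theta$ around $x$ lies in $K$.

Consider a uniform point in a cap of radius $\theta$. Its angle to the centre has density proportional to $\sin^{D-2}$ on $[0,\theta]$. By concavity of the sine, this density is at most $D/\theta$. Hence angles below $\pi/r$ have probability less than $1/8$. The rest of the distribution is at most $D\ln r$ times the offspring distribution of the centre. Consequently, if the cap lies in $K$ and its centre is not in $Z_0$, less than a quarter of the cap has the other colour.

If $\angle(x,y)\le\theta/(2D)$, then the $\theta$-caps around $x$ and $y$ both lie in $K$. They share the cap of radius $\theta-\theta/(2D)$ around $x$, which has at least half their measure. This is again a contradiction. So $u$ has distance at least $|u|\sin(\theta/(2D))\ge\kappa m$ from the ray through $v$. □

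We now fix a typical teacher and consider two situations.

- **Global.** Here $F=n$, $R=1$, $\Gamma=\mathbb R^D$ and $W=\{x\in X:L(x)>0\}$.
- **Local** (rotation NA only). Here $R\ge 2\gamma$ and $\Gamma=\{u:|u^\perp|\le R\langle u,w^*\rangle\}$, where $u^\perp$ is the component of $u$ orthogonal to $w^*$. Call $s_i$ *relevant* if $|\langle s_i,w^*\rangle|\le R$. We assume that at most $F$ inputs are relevant. The set $W$ consists of those $x\in X$ with $L(x)>0$ whose cell is contained in $\Gamma$.

In the local situation, every nonzero $u\in\Gamma$ and every unit vector $s$ satisfy
$$\left|\frac{\langle u,s\rangle}{\langle u,w^*\rangle}-\langle w^*,s\rangle\right|\le R. \tag{2}$$
So $u$ can only misclassify relevant inputs. For the same reason, a cell of positive volume in $\Gamma$ has at most $F$ walls and satisfies $\langle b_i,w^*\rangle\ge-R$ for all $i$. In both situations, Lemma 3.1 therefore applies to all cells of positive volume that meet $W$.

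For $A\subseteq W$, let $\Phi(A)$ be the $Q$-measure of the pairs $(x,y)$ with $x\in A$ such that either $L(y)<L(x)$, or $L(y)=L(x)$ and $y\notin A$.

**Lemma 3.3.** *In both situations, every measurable $A\subseteq W$ satisfies $\Phi(A)\ge\varphi\,\mu(A)-\beta$, where*
$$\varphi=\frac{c_0\,\delta\gamma^2}{FR^2D^4\ln r},\qquad\beta=O\!\left(\frac{D^3(n+1)^{D+1}}r\right),$$
*and $c_0>0$ is a constant.*

*Proof.* For a cell $C$ meeting $W$, let $K$ be the set of vectors in $\Gamma$ that are correct on every input on which $C$ is correct. This is a convex cone containing $C$ and $w^*$, and all points of $K\setminus C$ are strictly fitter than those of $C$. By summing over the cells, it suffices to prove
$$Q(A,K\setminus A)\ge\varphi\,\mu(A)-O(nD^3/r)\quad\text{for }A\subseteq X\cap C. \tag{3}$$

We first settle two special cases. If $C$ has volume zero, all its points lie on the hyperplanes $s_i^\perp$, so $\mu(C)\le nD/r$ by (1). If $K=\mathbb R^D$ for the rotation NA, then $C$ misclassifies every input. A rotation by $\psi>\pi/2$ corrects $s_1$ with probability at least $1/2$, so $Q(A,K\setminus A)\ge\mu(A)\ln2/(2\ln r)$. In both cases (3) holds.

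*Step 1: the size of $K$.* Take the wall given by Lemma 3.1. The pyramid over it with apex $w^*$ has height at least $\gamma$. Up to a null set, it lies in $(K\setminus C)\cap\Omega$. Hence
$$\nu(K)\ge(1+p)\,\nu(C),\qquad p=\frac{\delta\gamma}{FRD}\le1. \tag{4}$$

The set $K\cap\Omega$ also contains the open ball of radius $\gamma/2$ around $w^*/2$. By concavity, $m\ge\lambda\gamma/2$ on $(1-\lambda)(K\cap\Omega)+\lambda w^*/2$, a set of relative volume $(1-\lambda)^D$. Integrating over $\lambda\in[0,1]$ shows that the mean of $m$ on $K\cap\Omega$ is at least $\gamma/(2D+2)$.

*Step 2: a partition.* Take $Z_0$ from Lemma 3.2. Let $Z$ be the set of those $u$ in the closure of $K\cap\Omega$ for which

1. $\mathrm{pr}(u)\in Z_0$, or
2. $m(u)<m_0$, or
3. $u$ and $\mathrm{pr}(u)$ lie in different cells.

The surface area of $K\cap\Omega$ is at most that of $\Omega$, which is at most $D^{3/2}\mathrm{vol}(\Omega)$. So the second set has measure at most $m_0D^{3/2}$. The third has measure at most $nD/r$ by (1). Thus
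$$\nu(Z)\le O(D\ln r)\,Q(A,K\setminus A)+O(nD^3/r). \tag{5}$$

Let $A'=C\cap\mathrm{pr}^{-1}(A)$, so that $\nu(A')\ge\mu(A)-nD/r$. Put $S_1=A'\setminus Z$ and $S_2=(K\cap\Omega)\setminus(A'\cup Z)$. Lemma 3.2 applies to every pair $u\in S_1$, $v\in S_2$, in either order.

*Step 3: cross-ratios.* In the global situation, let $\|\cdot\|$ be the Euclidean norm. In the local situation, let $\|u\|=|u^\perp|+R|\langle u,w^*\rangle|$. In the latter case, $\lambda=\langle u,w^*\rangle/\langle v,w^*\rangle$ satisfies
$$|u-\lambda v|=|u^\perp-v^\perp+(1-\lambda)v^\perp|\le\|u-v\|.$$
So in both situations $\|u-v\|\ge\kappa\max\{m(u),m(v)\}$ for $u\in S_1$ and $v\in S_2$. Moreover, $K\cap\Omega$ has $\|\cdot\|$-diameter at most $3R$, and $m\le R$.

Let the chord through $u,v$ have endpoints $y,z$, in the order $y,u,v,z$. For $x$ between $u$ and $z$, concavity gives $m(x)\le m(u)|y-z|/|y-u|$. Ratios of lengths on a line do not depend on the norm, so
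$$d(u,v)\ge\frac{\|u-v\|}{\|v-z\|}\cdot\frac{m(x)}{m(u)}\ge\frac{\kappa\, m(x)}{3R}.$$
By symmetry, the same holds for $x$ between $y$ and $v$. Hence Lemma 2.1 applies with $h=\kappa m/(9R)$ and $S_3=Z$. By Step 1, the mean $\bar h$ of $h$ is at least a constant times $\gamma/(RD^2)$.

*Step 4: conclusion.* We claim that $\nu(Z)\ge\bar h\,p\,\nu(A')/8$. This is clear if $\nu(Z)\ge p\,\nu(A')/4$. Otherwise $\nu(S_1)\ge\nu(A')/2$, and (4) gives
$$\frac{\nu(S_2)}{\nu(K)}\ge1-\frac{1+p/4}{1+p}\ge\frac p4.$$
The claim then follows from Lemma 2.1. Together with (5), it proves (3). □

Let $g_k(x)$ be the probability that the algorithm with static fitness, started in $x_0=x$, makes no improvement in $k$ iterations and has $x_0,\dots,x_k\in W$. The following is a Cheeger-type estimate (cf. [15]).

**Lemma 3.4.** *In both situations, $\int g_k\,d\mu\le\sqrt{2\beta/\varphi}+\exp(-k\varphi^2/16)$.*

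*Proof.* Let $P$ be the transition operator of the algorithm with the improving transitions deleted. Then $g_0=1_W$ and $g_{k+1}=1_W\,Pg_k\le g_k$. Write $g=g_k$, and take norms and inner products in $L^2(\mu)$. Then $\|g_{k+1}\|^2\le\langle g,Pg\rangle=\|g\|^2-\mathcal E$, where, by symmetry of $Q$,
$$\mathcal E=\frac12\iint_{L(y)=L(x)}(g(x)-g(y))^2\,dQ+\iint_{L(y)<L(x)}g(x)^2\,dQ .$$
Apply Lemma 3.3 to the sets $\{g^2>\lambda\}$ and integrate over $\lambda\in[0,1]$. With the Cauchy–Schwarz inequality, this gives
$$\varphi\|g\|^2-\beta\le\frac12\iint_{L(y)=L(x)}|g(x)^2-g(y)^2|\,dQ+\iint_{L(y)<L(x)}g(x)^2\,dQ\le\sqrt{2\mathcal E}\,\|g\|.$$
If $\|g\|^2\ge2\beta/\varphi$, it follows that $\mathcal E\ge\varphi^2\|g\|^2/8$. Hence $\|g_k\|^2\le\max\{2\beta/\varphi,\exp(-k\varphi^2/8)\}$. Finally, $\int g_k\,d\mu\le\|g_k\|$. □

### 3.3 The Runtime Bound

Lemma 3.4 concerns a uniform starting point, whereas selection might steer the algorithm into a corner of a cell. The next lemma limits this effect in terms of the number of improvements.

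**Lemma 3.5.** *Run the algorithm with any predetermined sequence of fitness functions, from an initial measure that is at most $M\mu$. Restricted to the event that there are at most $J$ improvements in the first $k$ iterations, the distribution of $x_k$ is at most $M(k+1)^J\mu$.*

*Proof.* There are at most $(k+1)^J$ choices for the set of improving iterations. Fix one of them. In an improving iteration, the transition kernel is at most $Q$. In any other iteration, it is at most the kernel that accepts exactly the offspring of equal fitness and otherwise stays put. Both dominating kernels are symmetric and stochastic, so they preserve $\mu$. □

**Theorem 3.6.** *There is a constant $c$ such that the following holds for the grid NA and for the rotation NA. Let $s_1,\dots,s_n\in\mathbb R^D$ be arbitrary inputs, let $0<\delta\le1/4$, and assume $\ln r\ge c(n+D)\ln(nD/\delta)$. For every teacher outside a set of measure $3\delta$, with probability at least $1-\delta$, the algorithm classifies all inputs correctly after*
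$$T=O\!\left(n^8D^{12}\delta^{-6}\,\ln^2r\cdot\ln\frac{nD\ln r}{\delta}\right)$$
*iterations.*

*Proof.* Fix a typical teacher and consider the global situation. Then $\varphi=c_0\delta^3/(n^3D^6\ln r)$. For a constant $c'$, put
$$\Lambda=\ln(nD\ln r/\delta),\qquad \tau=\lceil c'n\Lambda/\varphi^2\rceil,\qquad T=n\tau.$$

If $L(x_T)>0$, there were fewer than $n$ improvements. So one of the $n$ consecutive blocks of $\tau$ iterations contains none. We apply Lemma 3.5 at the start of this block and Lemma 3.4 within it. This yields
$$\Pr[L(x_T)>0]\le n(T+1)^n\left(\sqrt{2\beta/\varphi}+e^{-c'n\Lambda/16}\right).$$

Since $\ln(T+1)=O(\Lambda+\ln c')$, the second term contributes at most $\delta/2$ if $c'$ is large enough. With $c'$ fixed, the first term contributes $\exp(O((n+D)\Lambda))/\sqrt r$. For large $c$, the assumption on $r$ makes $\ln r$ exceed any prescribed constant multiple of $(n+D)\Lambda$. So this term is also at most $\delta/2$. □

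### 3.4 Further Discussion

Theorem 3.6 gives a learning guarantee for every input distribution. Draw the teacher at random, independently of $n=\Theta((D\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ inputs, and choose $r$ as in the theorem. By [3], the neuron found has true error at most $\varepsilon$ with probability $1-O(\delta)$. This is compatible with the impossibility result in [9], which concerns worst-case targets.

Two simple examples show that the main features of the theorem are needed.

**Proposition 3.7.**

1. *Suppose that the grid NA accepts only improvements. Then there is a training set of one input on which, for large $D$ and every teacher, it needs $\exp(\Omega(\sqrt D\log D))$ iterations with constant probability.*
2. *Let $0<\delta<1$. For every algorithm that accesses the data only through fitness values, there are two inputs and a set of teachers of measure $\delta/2$ on the sphere for which it evaluates a perfect neuron within $k$ evaluations with probability at most $k\delta$.*

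*Proof.* (1) Let $s=(1,\dots,1)/\sqrt D$. By the central limit theorem, with constant probability $\langle x_0,s\rangle$ has the wrong sign and absolute value at least $D^{-1/2}$. One component can change this value by at most $2/D$. An improvement thus needs at least $\sqrt D/2$ mutated components, which has probability at most $1/\lceil\sqrt D/2\rceil!$.

(2) Take two inputs at angle $\pi\delta$, rotated uniformly at random, with labels 1 and 0. The teachers producing these labels have measure $\delta/2$. A fixed neuron makes exactly one error with probability at least $1-\delta$. Fix the random bits of the algorithm, and consider the $k$ neurons it evaluates if every answer is "one error". With probability at least $1-k\delta$, these are the true answers. Averaging gives the required pair of inputs. □

## 4 ONLINE FITNESS FUNCTION CALCULATION

We now consider the rotation NA on the online version of Half. Theorem 3.6 does not help directly, since there are only $t$ iterations for $t$ inputs. We first show by multiplicative drift [8] that the search point gets close to the teacher. Few inputs are relevant there, and the local situation of Section 3.2 applies.

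Fix $t\ge2$ and put
$$\rho=c_1D^3\ln t/t$$
for a large constant $c_1$. For unit vectors $x,y$, let $q(x,y)=\angle(x,y)/\pi$. Let $q_k(x,y)$ be the fraction of $s_1,\dots,s_k$ on which $x$ and $y$ disagree.

The disagreement regions of pairs of neurons have VC dimension $O(D)$. Let $t/4\le k\le t$. The relative deviation bounds of Vapnik and Chervonenkis (see [4, Section 5]) state that, with probability at least $1-t^{-4}$, all pairs satisfy $|q_k-q|=O(\sqrt{q\epsilon}+\epsilon)$, where $\epsilon=D\ln t/t$. So if $c_1$ is large enough, the event
$$G_k:\qquad|q_k(x,y)-q(x,y)|\le\frac{\max\{q(x,y),\rho\}}{100D}\quad\text{for all }x,y$$
has probability at least $1-t^{-4}$.

**Theorem 4.1.** *There is a constant $c$ such that, if $cD\ln r\ln t\le t\le r$, the following holds with probability at least $1-t^{-2}$. The event $G_t$ occurs, and $\mathrm{err}(x_k)\le32\rho=O(D^3\log t/t)$ for all $k\in[t/2,t]$.*

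*Proof.* Let $k\in[t/4,t]$ and assume $G_k$. Then every $x$ satisfies
$$\mathrm{err}(x)\le\max\{\rho,8L_k(x)/t\}. \tag{6}$$

Suppose that $L_k(x)>2\rho t$. Then $\alpha=\angle(x,w^*)\ge\pi\rho$. Let $u$ be a unit tangent vector at $x$ pointing towards $w^*$. Consider a mutation with
$$\langle u,v\rangle\ge\frac1{2\sqrt D}\quad\text{and}\quad\frac{\alpha}{4\sqrt D}\le\psi\le\frac{\alpha}{2\sqrt D}.$$
The first condition has probability at least $3/32$, by symmetry and the Paley–Zygmund inequality for $\langle u,v\rangle^2$. The second has probability $\ln2/\ln r$, because $t\le r$ ensures that the interval lies in $[\pi/r,\pi]$.

The exponential map of the sphere does not increase distances. So the offspring $y$ satisfies
$$\angle(y,w^*)^2\le|\alpha u-\psi v|^2\le\alpha^2\left(1-\frac3{16D}\right).$$
Thus $\mathrm{err}(y)\le(1-\frac1{11D})\,\mathrm{err}(x)$, and $G_k$ gives $L_k(y)\le(1-\frac1{15D})L_k(x)$.

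For $k\ge t/4$, let $Y_k=L_k(x_k)$ if all $G_j$ with $t/4\le j\le k$ occur, and let $Y_k=0$ otherwise. Suppose that $Y_{k-1}>2\rho t$. By (6), the new input adds an error with probability at most $8Y_{k-1}/t$. The mutation is independent of this input. Hence, for large $c$,
$$\mathrm E[Y_k\mid\text{past}]\le\left(1+\frac8t\right)\left(1-\frac{\Omega(1)}{D\ln r}\right)Y_{k-1}\le\left(1-\frac{\Omega(1)}{D\ln r}\right)Y_{k-1}.$$
So there is a $\Delta=O(D\ln r\ln t)$ such that, from any given time, $Y$ stays above $2\rho t$ for $\Delta$ steps with probability at most $t^{-4}$. For large $c$, we have $\Delta\le t/100$.

To rise from at most $2\rho t$ to above $4\rho t$ within $\Delta$ steps, $Y$ needs more than $2\rho t$ errors on new inputs while it is at most $4\rho t$. By (6), each such error has conditional probability at most $32\rho$. By the Chernoff bound, such a rise from a given time has probability at most $2^{-2\rho t}\le t^{-4}$.

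A union bound shows that, with probability at least $1-t^{-2}$, all events $G_k$ occur and $Y_k\le4\rho t$ throughout $[t/2,t]$. The claim follows from (6). □

This proof uses the step distribution only through the probability of one interval. For $D=2$, that probability is also $\Omega(1/\ln r)$ for the discrete harmonic steps of [11]. So their algorithm has error $O(\log t/t)$ throughout the range of Theorem 4.1, improving on the bound $O(1/\log r)$ of [11, Theorem 4.2].

The drift argument leaves $O(D^3\log t)$ training errors. The walk on the plateaus removes them.

**Theorem 4.2.** *There is a constant $c$ such that the following holds for the rotation NA on the online version of Half, whenever $\ln r\ge cD^4\ln^2t$.*

1. *If $0<\delta\le1/2$ and $t\ge(D\ln r/\delta)^c$, then $x_t$ classifies all of $s_1,\dots,s_t$ correctly with probability at least $1-\delta$.*
2. *If $t\ge(D\ln r)^c$, then $\mathrm E[\mathrm{err}(x_t)]=O(D/t)$.*

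*Proof.* For the first statement, it suffices to bound the failure probability by $O(\delta)$, since we may then rescale $\delta$ and increase $c$. We use the local situation with
$$n=t,\qquad R=220\rho,\qquad F=\lceil6tDR\rceil=O(D^4\ln t).$$
Then $\gamma/R=\Theta(\delta/(D^4\ln t))$, and so $1/\varphi=O(D^{16}\delta^{-3}\ln^3t\,\ln r)$. For a constant $c'$, to be fixed before $c$, put
$$\tau=\lceil c'D^4\ln^2t/\varphi^2\rceil,\qquad t_0=t-F\tau.$$

Since $\ln t\le\ln r$, the numbers $F$, $\tau$, $1/\varphi$ and $tR$ are bounded by a fixed power of $D\ln r/\delta$. For large $c$, Theorem 4.1 therefore applies, and
$$2\gamma\le R\le1,\quad t_0\ge t/2,\quad F\tau DR\le\delta,\quad1/t\le\delta,\quad1/\varphi\le t.$$

*Step 1: properties of the inputs.* With probability $1-O(\delta)$, the inputs have the following properties.

- (a) $G_t$ occurs.
- (b) At most $F$ inputs are relevant.
- (c) None of the inputs $s_{t_0+1},\dots,s_t$ is relevant.
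- (d) The teacher is typical.

For (b) and (c), note that each input is relevant with probability at most $DR$ by (1), and use the Chernoff bound and a union bound, respectively. For (d), note that a uniform teacher is typical with probability at least $1-3\delta$ for any inputs. Typicality is preserved when teacher and inputs are rotated together, and the input distribution is rotation invariant. So the same bound holds for the fixed teacher and random inputs.

We fix inputs with (a)–(d). By (a), two unit vectors in the same cell have $q\le\rho$. Every unit vector of error at most $34\rho$ lies in $\Gamma$, because $\tan(34\pi\rho)\le R$. Hence the cell of any point of error at most $33\rho$ is contained in $\Gamma$.

Let $\mathcal B$ be the event that $L_t(x_t)>0$, that $\mathrm{err}(x_k)\le32\rho$ for all $k\in[t_0,t]$, and that no mutation angle up to time $t$ exceeds $\pi-t^{-2}$. The last condition fails with probability at most $1/t$. In view of Theorem 4.1, it remains to show that $\Pr[\mathcal B]\le1/t$ for the fixed inputs.

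*Step 2: the last large step.* Assume $\mathcal B$. Let $j\le t_0$ be the last iteration up to $t_0$ in which a mutation of angle at least $t^{-2}$ was accepted, and let $j=0$ if there is none. Between times $j$ and $t_0$, the search point moves by a total angle of at most $1/t\le\rho$. So $x_j,\dots,x_t$ all have error at most $33\rho$ and lie in $\Gamma$.

The number of improvements after time $j$ is at most $L_j(x_j)$ plus the number of later inputs that are misclassified on arrival. By (2), all the inputs counted here are relevant. So there are at most $F$ such improvements.

*Step 3: a block without improvement.* By (c), $L_k=L_t$ on $X\cap\Gamma$ for $t_0\le k\le t$. During this period, $L_t(x_k)$ is non-increasing and lies between 1 and $F$. So one of the $F$ blocks of $\tau$ iterations after $t_0$ contains no improvement. All its search points lie in $W$.

In this block, the algorithm with the static error count $L_t$ would make the same decisions on the same mutations. Indeed, accepted offspring lie in $\Gamma$, where $L_k=L_t$. A rejected offspring $y$ satisfies $L_t(y)\ge L_k(y)>L_k(x_{k-1})=L_t(x_{k-1})$.

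*Step 4: the probability.* Restricted to angles $\psi\in[t^{-2},\pi-t^{-2}]$, the offspring of any point has density at most
$$\frac{\pi}{\psi\ln r\,\sin^{D-2}\psi}\le t^{3D}$$
with respect to $\mu$. So for each fixed $j\geq 1$, the distribution of $x_j$, restricted to the event that such a mutation is accepted in iteration $j$, is at most $t^{3D}\mu$. The same bound holds for $x_0$.

We take a union bound over $j$ and over the block. We apply Lemma 3.5 from time $j$ to the start of the block, and Lemma 3.4 within the block. This gives
$$\Pr[\mathcal B]\le(t+1)F\cdot t^{3D}(t+1)^F\left(\sqrt{2\beta/\varphi}+e^{-\tau\varphi^2/16}\right).$$
The factor in front is $\exp(O(D^4\ln^2t))$, with a constant independent of $c$ and $c'$. Also, $\sqrt{2\beta/\varphi}\le\exp(O(D\ln t))/\sqrt r$. Choosing first $c'$ and then $c$ large makes the bound at most $1/t$. This proves the first statement.

For the second statement, we use a theorem of Balcan and Long [1]. Consider a centred log-concave input distribution in dimension $D\ge4$, and let $\varepsilon<1/4$. For a suitable constant $c_2$, any algorithm that returns a neuron consistent with $c_2(D+\log(1/\eta))/\varepsilon$ random examples has error at most $\varepsilon$ with probability at least $1-\eta$.

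Normalised Gaussian inputs are uniform on the sphere, so this theorem applies here. The cases $D=2,3$ follow by adding dummy Gaussian coordinates. Integrating the tail bound shows that the largest error of a neuron consistent with $s_1,\dots,s_t$ has expectation $O(D/t)$.

Now apply the first statement with $\delta=1/(D^2\ln t)$, increasing $c$ if necessary. Together with Theorem 4.1, we obtain
$$\mathrm E[\mathrm{err}(x_t)]\le O(D/t)+32\rho\,\delta+t^{-2}=O(D/t).\qquad\square$$

By rotation invariance, Theorem 4.2 holds for every teacher. Its rate cannot be improved: Long [14] showed that every algorithm needs $\Omega(D/\varepsilon)$ uniform examples to learn halfspaces to error $\varepsilon$ with constant confidence.

For a time horizon $T$, one may take $\ln r=\Theta(D^4\ln^2T)$. The theorem then covers all times from a polynomial in $D$ and $\log T$ up to $T$. Summing over $t$, the expected number of inputs misclassified on arrival after the start-up phase is $O(D\log T)$.

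## 5 CONCLUSIONS

We have shown that comparisons of training accuracy suffice to train a threshold neuron in polynomial time, for arbitrary inputs and most noise-free teachers, given polynomially many bits of resolution. Under online evaluation with uniform inputs and sufficient resolution, the rotation NA attains the optimal learning rate after a polynomial start-up phase. The reason in both cases is that the plateaus of a finite sample have large exits, which neutral harmonic mutations find.

Several questions remain. Our exponents are probably far from the truth, and we have not studied them experimentally. We do not know whether a resolution $r$ polynomial in $n$, $D$ and $1/\delta$ suffices in Theorem 3.6. Finally, our proofs need convex cells and a perfect teacher. Evolving hidden layers, including the V-neurons of [11], and learning from noisy labels will therefore require further ideas.
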